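# ONE DOWNWARD CLOSURE PROVES THAT THE COMPLETION MASK IS EXACT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sampler that edits a parent sequence, at most once per position and within a mutation budget, can be masked to take only moves that leave a feasible design attainable. The main theorem of Anonymous (2026) says that this sampler, starting from a feasible parent and stopping at a feasible state or when no move remains, can output exactly the feasible designs within budget. We give a shorter proof. Once sequences are written as sets of edits, the states the sampler can visit are the subsets of these designs, and it runs out of moves only at maximal ones. The proof uses no auxiliary lemma and covers every feasibility predicate. It needs only that some feasible design lies within budget, which is also necessary. The ingredients are classical, and the contribution is the simplification.

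## 1 INTRODUCTION

Directed evolution searches among variants of a parent protein, and often only some of those variants can be made. A sampler that introduces one substitution at a time can refuse every move to an infeasible sequence. It then loses any design that can be reached only through infeasible intermediates.

Anonymous (2026) remove this loss with a *completion oracle*, which admits a move whenever the edits made so far extend to a feasible design within budget. Their Theorem 1, the one numbered theorem their main text invokes, states that the resulting mask loses no such design and emits no other. They prove the two inclusions separately. One builds a trajectory and carries a witness along it. The other takes a second witness to rule out a bad forced stop by contradiction. Both verify the rules of the action space, including the budget.

Here we compute the masked graph instead. Its reachable states form the downward closure of the target set, and the theorem follows by listing the places where a trajectory can stop (§3.1). We compare the two proofs in §3.2 and draw two consequences in §3.3. Appendix A credits the earlier ideas involved.

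## 2 THE COMPLETION MASK OVER THE CONSTRUCTION GRAPH

The definitions are those of Anonymous (2026, Appendix C). None of their results is used.

**Definition 1 (Mutation lattice).** Let $\mathcal V$ be a finite alphabet, $a\in\mathcal V^L$ a parent and $B\le L$ a nonnegative integer budget. States are sequences $s\in\mathcal V^L$. Put $T(s)=\{p:s_p\ne a_p\}$, and let $s[p\to t]$ be the result of writing $t$ at position $p$. The substitutions *available* at $s$ are

$$\mathcal A(s)=\{(p,t): s_p=a_p,\ t\ne a_p,\ |T(s)|<B\}.$$

An arbitrary predicate $\varphi$ determines the feasible set $F=\{x:\varphi(x)\}$. With $\mathcal B_B(a)=\{x:|T(x)|\le B\}$, the *target set* is

$$K=F\cap\mathcal B_B(a).$$

**Definition 2 (Masks and stopping).** A *mask* chooses $M(s)\subseteq\mathcal A(s)$ at every state, and a *stop rule* is a set $\sigma$ of states. A trajectory begins at $a$ and takes steps $s\mapsto s[p\to t]$ with $(p,t)\in M(s)$. It may end at $s\in\sigma$ (an *entitled* stop), and it has to end if $M(s)=\emptyset$ (a *forced* stop). The set of possible endpoints is $R(M,\sigma)$. The pair $(M,\sigma)$ is *sound* if $R(M,\sigma)\subseteq K$ and *complete* if $R(M,\sigma)\supseteq K$.

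**Definition 3 (Completion oracle).** Set $C(s)=1$ if some $x\in K$ agrees with $s$ at every position of $T(s)$, and $C(s)=0$ otherwise. The *completion mask* and the *terminal stop rule* are

$$M_C(s)=\{(p,t)\in\mathcal A(s):C(s[p\to t])=1\},\qquad \sigma_\varphi=F.$$

## 3 RESULTS

### 3.1 The reachable set under the completion mask

**Theorem 1 (Exactness; Anonymous, 2026).** *If $K\neq\emptyset$, and in particular if the parent is feasible, then*

$$R(M_C,\sigma_\varphi)=F\cap\mathcal B_B(a).$$

*Proof.* Identify each sequence $x$ with its set of edits $\{(p,x_p):x_p\ne a_p\}$, so that $a=\emptyset$ and a move adds one element. Let $D$ be the family of all subsets of members of $K$. Definition 3 says that $C(s)=1$ exactly when $s\in D$. A member of $D$ consists of at most $B$ edits at distinct positions, so any one-element addition that lands in $D$ is available. Hence

$$M_C(s)=\{e\notin s:\ s\cup\{e\}\in D\}.\tag{1}$$

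Since $D$ is nonempty and closed under subsets, the states reachable from $\emptyset$ by these moves are exactly the members of $D$. Among them, the entitled stops are $D\cap F=K$. The forced stops are the maximal members of $D$, and these lie in $K$ by the definition of $D$. □

**Remark 1 (The hypothesis).** The original statement assumes $\varphi(a)$, which gives $a\in K$. The weaker hypothesis $K\ne\emptyset$ cannot be dropped. If $K=\emptyset$, then $C$ vanishes everywhere, the sampler is forced to stop at once, and $R(M_C,\sigma_\varphi)=\{a\}\neq K$.

### 3.2 Comparison with the original proof

The original proof treats feasibility, agreement with a witness and the budget as separate conditions to maintain along a trajectory. Above, feasibility and the budget are absorbed into $K$, and agreement becomes set inclusion. After (1), neither positions nor tokens appear. Table 1 shows what replaces each part of the original argument.

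Table 1: The three obligations in a proof of Theorem 1.

| Obligation | Anonymous (2026) | §3.1 |
|---|---|---|
| Moves obey the lattice and the budget | Three conditions, checked in each inclusion | Checked once, to obtain (1) |
| Every target can be built | An indexed trajectory, with a witness at each step | $D$ is closed under subsets |
| A forced stop is feasible | A contradiction from a witness and a count of touched positions | Maximal members of $D$ lie in $K$ |

### 3.3 Other stop rules and other masks

The proof of Theorem 1 does not depend on this subsection. We keep its notation and write $\max K$ for the inclusion-maximal members of $K$.

**Corollary 1 (Arbitrary stop rules).** *If $K\ne\emptyset$, then every stop rule $\sigma$ satisfies*

$$R(M_C,\sigma)=(D\cap\sigma)\cup\max K.$$

*In particular, $(M_C,\sigma)$ is sound and complete if and only if $K\setminus\max K\subseteq D\cap\sigma\subseteq K$.*

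*Proof.* Neither the reachable states nor the forced stops depend on $\sigma$, and the entitled stops are now $D\cap\sigma$. The families $K\subseteq D$ have the same maximal members, because every member of $D$ is contained in a member of $K$. This gives the formula, and equating its right side with $K$ gives the criterion. □

Equation (1) also recovers the trajectory count and the maximal permissiveness of $M_C$ (Anonymous, 2026, Corollary 1 and Proposition 2).

**Corollary 2 (Edit orders and permissiveness).** *Let $K\ne\emptyset$.*

*(a) Under $M_C$, a design in $K$ with $k$ edits has exactly $k!$ trajectories.*

*(b) If $(M,\sigma)$ is sound, then $M(s)\subseteq M_C(s)$ at every state $s$ reachable under $M$.*

*Proof.* (a) A trajectory to the design is an ordering of its edits, and (1) admits every ordering.

(b) Take $e\in M(s)$ and follow $M$ from $s\cup\{e\}$ until no move remains, which takes at most $B$ steps. The endpoint contains $s\cup\{e\}$ and lies in $K$ by soundness. Thus $s\cup\{e\}\in D$, and (1) gives $e\in M_C(s)$. □

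## 4 DISCUSSION

The completion mask turns the sampler into one that grows a set inside a downward-closed family. Such a process can reach every member and gets stuck only at maximal ones. This explains why the theorem needs no structure in $\varphi$.

There are three limits to the result. First, the theorem is elementary and its original proof is already short, so the gain is modest. Our claim of simplicity is a comparison with the arguments in §3.2 and Appendix A. Second, the theorem concerns which outputs are possible, and says nothing about their probabilities or the cost of evaluating $C$. Third, we do not treat the separate scoping and hardness results of Anonymous (2026, Theorems 2 and 3).

## USE OF LARGE LANGUAGE MODELS

A language model wrote this note, including its proofs. They have not been checked in a proof assistant.

## A RELATED WORK

### A.1 Supervisory control

Deleting the states from which no marked state can be reached is the standard way to make an automaton non-blocking (Ramadge & Wonham, 1987), and Anonymous (2026) present their mask in these terms. This general principle does not by itself prove Theorem 1. The oracle $C$ is defined by agreement of coordinates, so one must still show that a witness can be reached by available moves. Equation (1) supplies that step and makes the general principle unnecessary.

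### A.2 Extension oracles and constrained decoding

Pruning a search by asking whether a partial solution extends is a long-established technique, now called flashlight search. Bläsius et al. (2018, §3) describe it for families of sets and trace it to Lawler (1972).

The closest recent statement we know is Theorem 2 of Li & Shen (2026). It shows that a decoder filling a blank string in any order, under an extension test for a nonempty target, always finishes in that target. Their argument follows a witness, as the original proof of Theorem 1 does. Their decoder writes every position and stops after exactly $L$ steps. On the mutation lattice, an unedited position is free for the oracle but carries the parent's token when the sampler stops. Using their result here therefore takes a further translation of the budget, the moves and both kinds of stop.

Asadulaev (2026, Theorem 21) gives a least restrictive valid mask for left-to-right automaton decoding under a token limit, using a shortest-path invariant.

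### A.3 Downward-closed families

Growing a set one element at a time inside a downward-closed family, until no addition is possible, is the process underlying the greedy algorithm (Schrijver, 2003, §40.1). It is also standard that a finite family and the simplicial complex it generates have the same maximal members. Zhang et al. (2023) use a GFlowNet that adds vertices in this way and terminates at maximal independent sets.

### A.4 Position of this work

Theorem 1 for a feasible parent and the statements in Corollary 2 are due to Anonymous (2026), and the facts about downward-closed families are classical. This note adds the identification (1) of the completion mask with that classical process. The shorter proof, the necessary and sufficient hypothesis $K\neq\emptyset$ and the formula for arbitrary stop rules follow from it.
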